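# On the Number of Features Kept by Contrastive Loss in Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Li (2023) proved that, for wide linear encoders of $r$ binary latent features, negative pairs make a multimodal model weigh all features equally. We ask what happens when the embedding dimension $m$ is smaller than $r$. The loss is still symmetric in the features, and all of them can still be stored, but its minimizers keep only a definite number and give the others weight exactly zero. At a fixed inverse temperature $\beta$ with $K$ negatives, this number is
$$\min\Big\{r,\ m\max\Big(1,\sqrt{\tfrac{2K}{K+K_c}}\Big)\Big\}+O(\sqrt m),\qquad K_c=\frac{4e^\beta m^2}{\beta^2}.$$
The threshold $K_c$ is sharp. Below it, every minimizer copies exactly $m$ latent coordinates. Above it, features enter superposition, up to $\sqrt2$ per dimension. We also analyze gradient flow from random initialization. It ends at an exact copy of $m$ coordinates below $K_c/3$, and for every $K$ it ends with at most $(2+o(1))m$ effective features. On equally strong features, training with positive pairs alone keeps all $r$.

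## 1 Introduction

A photograph and its caption can agree about many more things than an embedding has coordinates. Contrastive models such as CLIP (Radford et al., 2021) must fit this shared content into one short vector. They can give each dimension to one feature and drop the remaining features, or they can let features share dimensions, which is called *superposition* (Elhage et al., 2022).

Ren and Li (2023) explained the role of negative pairs in a model where the two modalities are noisy linear images of a common vector $z\in\{\pm1\}^r$. They showed that positive pairs align the encoders and negative pairs then balance them, so that no small group of features dominates. Their embedding dimension $m$ is much larger than $r$, so features never compete for room.

We ask: **when $m<r$, how many features does the contrastive loss keep, and how does this depend on the number of negatives?** Symmetry suggests giving every feature a share $m/r$ of a dimension. Nothing prevents this, since a generic linear map into $\mathbb R^m$ is injective on $\{\pm1\}^r$. Second moments cannot settle the question either, because they do not change when the latent space is rotated.

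For large $m$ at any fixed temperature, we make the following contributions.

1. We determine the number of features kept by every global minimizer, up to $O(\sqrt m)$. It grows from $m$ to at most $\sqrt2\,m$ as negatives are added. All other features are erased exactly.
2. We locate the onset of superposition at $4e^\beta m^2/\beta^2$ negatives, including the constant.
3. We bound the number of features at all second-order stationary points, and hence at the end of gradient flow. For constant $K$, as in Ren and Li, training erases exactly $r-m$ features.
4. We show that the negative pairs cause this. Without them, equally strong features are all kept, with nearly equal weights. In a narrow embedding, the comparison of Ren and Li is therefore reversed.

Our results on the contrastive loss are uniform in $r$, in the noise dimension, and in the condition number of the data. They hold both for the loss of Ren and Li and for the expected in-batch loss.

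## 2 Related Works

**Linear contrastive learning.** Linear contrastive models have mostly been studied through spectral problems (Tian, 2022; Nakada et al., 2023; Kamai et al., 2026). HaoChen and Ma (2022) treat hypercube data with as many output dimensions as invariant features. In our problem the shared features are spectrally indistinguishable after whitening, and fourth moments break the tie.

**Feature suppression.** Chen et al. (2021) observed that some features suppress others. Li et al. (2020) connect this to low-dimensional solutions. Robinson et al. (2021) show that the limiting InfoNCE loss can have both suppressing and non-suppressing minimizers.

**Superposition.** Scherlis et al. (2022) assign each feature a *capacity* and show, in a quadratic model, that a loss concave in capacity forces all-or-nothing allocations. We borrow this idea in Appendix C. For one-bit autoencoders, Kögler et al. (2024) compare a coordinate encoder with a random rotation and conjecture that training finds the better one. Basu Roy Chowdhury and Weiner (2026) bound the optimal loss of autoencoders with power activations on sparse data.

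**Comparison with Xue et al. (2023) and Guo et al. (2026).** Xue et al. study narrow linear encoders under the spectral contrastive loss. There, the minimum-norm minimizer drops a low-variance feature, while other global minimizers keep it. Here suppression occurs at *every* minimizer once $r/m$ exceeds a constant, and it needs neither unequal features nor a norm bias. Guo et al. find that a ReLU autoencoder on identically distributed sparse features represents only some of them. They predict the number through a random-projection approximation and test it experimentally. We prove a law of this kind for the contrastive loss with dense features, with no ansatz on the minimizer. To our knowledge, its dependence on the number of negatives is new.

## 3 Problem Setup

We use the model of Ren and Li, with latent coordinates rescaled to $\pm1$. Let $z\in\{\pm1\}^r$ and $\xi_A,\xi_B\in\{\pm1\}^{d-r}$ be independent and uniform. A positive pair is
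$$x_A=\bar Ay_A,\quad x_B=\bar By_B,\qquad y_A=(z,\xi_A),\quad y_B=(z,\xi_B),$$
where $\bar A,\bar B\in\mathbb R^{d\times d}$ are arbitrary invertible matrices. Negative samples are independent copies, marked by a minus sign. The coordinates of $z$ are the *features*, and $\Pi$ is the projection of $\mathbb R^d$ onto them.

The encoders have weights $W_A,W_B\in\mathbb R^{d\times m}$ and are normalized over the population:
$$f_A=\frac{W_A^\top x_A}{\sqrt{\mathbb E|W_A^\top x_A|^2}}=U^\top y_A,\qquad U=\frac{\bar A^\top W_A}{\|\bar A^\top W_A\|_F}.$$
We define $f_B=V^\top y_B$ in the same way. Fix $\beta>0$, which is $\tau^2$ in the notation of Ren and Li. The contrastive loss is $\mathcal L_A+\mathcal L_B$, where
$$\mathcal L_A=-\mathbb E\log\frac{e^{\beta f_A\cdot f_B}}{e^{\beta f_A\cdot f_B}+K\,\hat{\mathbb E}\,e^{\beta f_A\cdot f_B^-}}$$
and $\mathcal L_B$ exchanges the modalities. We take $K\ge2$ and allow two meanings of $\hat{\mathbb E}$.

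- In the *averaged* loss, which is the one of Ren and Li, it is the expectation over the negative sample.
- In the *sampled* loss, it is the mean over $K$ independent negatives. This is the expected in-batch loss at batch size $K+1$.

The non-contrastive loss is $-\mathbb E\,f_A\cdot f_B$.

**Algorithm 3.1 (Training).** Initialize the entries of $W_A,W_B$ independently from $\mathcal N(0,1/m)$ and run gradient flow on the population loss. For the contrastive loss, a first stage of fixed length at another temperature is allowed.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\circ$ for entrywise products and powers. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $\beta$ unless stated otherwise. Throughout, $m$ is large, and $o(\cdot)$ refers to $m\to\infty$ uniformly in $d,r,K,\bar A,\bar B$.

## 4 Main Results

**Definition 4.1 (Alignment and selection).** A model is *aligned* if $U=V=\Pi U$, so that the two encoders agree and ignore the noise. It is a *selection* if, for some $S\subset[r]$ of size $m$ and some orthogonal matrix $O$, we have $f_A=f_B=Oz_S/\sqrt m$.

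A selection has isotropic embedding covariance, so it maximizes the stable rank by which Ren and Li measure balance. It nevertheless ignores $r-m$ features. We therefore count features directly.

**Definition 4.2 (Number of features).** Let $u_1,\dots,u_r$ be the first $r$ rows of $U$. Set
$$n=\#\{i:u_i\ne0\},\qquad n_{\rm eff}=\Big(\sum_i|u_i|^2\Big)^2\Big/\sum_i|u_i|^4 .$$

The second quantity is the participation ratio, also used by Guo et al. We have $n_{\rm eff}\le n$, with equality exactly when the kept features have equal norms. Put
$$K_c=\frac{4e^\beta m^2}{\beta^2},\qquad\gamma=\frac K{K+K_c},\qquad n^*=\min\{r,\ m\max(1,\sqrt{2\gamma})\}.$$
In both theorems, $\eta\in(0,1)$ is fixed, $d\ge r>m\ge m_0(\beta,\eta)$, and the contrastive loss is either the averaged or the sampled one.

**Theorem 4.3 (Global minimizers).** Every global minimizer of the contrastive loss is aligned. Moreover:

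(a) **Threshold.** If $K\le(1-\eta)K_c$, the global minimizers are exactly the selections. If $K\ge(1+\eta)K_c$, no selection is a global minimizer.

(b) **Count.** For every $K$, every global minimizer satisfies
$$n^*-C\sqrt m\le n_{\rm eff}\le n\le n^*+C\sqrt m.$$

**Theorem 4.4 (Training).** Almost surely, Algorithm 3.1 converges to an aligned model. The limit has the following properties.

(a) **Non-contrastive loss.** Suppose $\bar A^\top\bar A=\bar B^\top\bar B=\operatorname{diag}(\sigma^2I_r,\sigma_\xi^2I_{d-r})$. Then almost surely $n=r$ and $f_A$ determines $z$. Also, $\mathbb E[r/n_{\rm eff}]\le1+2/m$.

(b) **Contrastive loss, few negatives.** If $K\le(1-\eta)K_c/3$, the limit is almost surely a selection.

(c) **Contrastive loss, any number of negatives.** Almost surely,
$$n_{\rm eff}\le(1+\eta)\,m\max(1,2\sqrt\gamma),\qquad n\ge\min\{r,\ (1-\eta)\,m\sqrt{4\gamma/3}\}.$$

So the optimum is balanced, but only over a subset of the features. Training also undergoes a transition at $K\asymp m^2$: it produces no superposition below $K_c/3$, and it must produce superposition above $3K_c$.

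## 5 Loss Landscape and Proof Outline

We call a critical point with positive semidefinite Hessian a *second-order point*. Global minimizers are second-order points, and so is the limit of training, almost surely (Appendix F). We use the parameters
$$\epsilon=m^{-1/2},\quad\lambda=\frac\beta m,\quad s=\frac1{1+Ke^{-\beta}},\quad\delta=s+\frac{\lambda^2}4,\quad\omega=\lambda^2\delta,\quad\kappa=\frac{\lambda^2}{6\delta}.$$
They satisfy $1-s\ge c$ and
$$\kappa=\frac23\cdot\frac{K+e^\beta}{K+e^\beta+K_c}=\frac23\gamma+O(m^{-2}),\qquad 0<\kappa<\frac23.\tag{1}$$

### 5.1 Reduction to a quartic problem

Every second-order point is aligned (Appendix B). It is thus described by the $r\times r$ matrix $N=mUU^\top$, which lies within $O(\delta)$ of a rank-$m$ projection $P$. We read $p_i=P_{ii}$ as the share of a dimension given to feature $i$. On projections, the leading nonconstant part of the loss is a negative multiple of
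$$F(P)=\sum_iP_{ii}^2-\kappa\sum_{i,j}P_{ij}^4\tag{2}$$
(Appendix A). Two effects compete here. Overlaps between features make the score of the positive pair fluctuate, at a cost of order $s\lambda^2$ per dimension. They can also lower the log-partition function of the negatives, by an amount of order $\lambda^4$. Since $s\asymp1/K$, the effects are comparable when $K\asymp m^2$.

### 5.2 Global minimizers

Let $g(p)=p^2-\kappa p^4$. Then $F(P)\le\sum_ig(p_i)$, and random projections nearly attain equality. Since $\sum_ip_i=m$, the best share maximizes $g(p)/p$. It is
$$p_*=\min\{1,(3\kappa)^{-1/2}\},$$
which gives the count $m/p_*$ and the threshold $\kappa=1/3$. An estimate of the loss value alone would still allow arbitrarily many features of tiny weight. Appendices D and E exclude them.

### 5.3 Second-order points

The curvature at a saddle can tend to zero as $r$ grows, so a uniform approximation of the Hessian is not enough. In Appendix C we instead use a curve that changes the share of one feature. A reflection symmetry makes the loss smooth in that share up to the endpoints $0$ and $1$, which gives error bounds independent of $r$. For $\kappa$ below $1/6$, the loss is concave along this curve for a suitably chosen feature, unless $N$ is diagonal.

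## 6 Conclusion and Discussion

In a narrow embedding, negative pairs balance the features they keep, and they also limit how many are kept. The optimum holds one feature per dimension until there are about $4e^\beta m^2/\beta^2$ negatives, and never more than $\sqrt2+o(1)$.

Our results concern linear encoders with population normalization, at a temperature that stays fixed as $m$ grows. They do not cover $\beta$ comparable to $m$, and we report no experiments. Unlike Ren and Li, we give no convergence rate. We do not claim that the constants in Theorem 4.4 are optimal, and we leave open which features training keeps.

## Appendix A. Expanding the Loss

In each appendix, the statements come first and the proofs follow. We use hypercontractivity freely: a polynomial $Z$ of degree $k$ in independent signs satisfies $\|Z\|_{L^a}\le(a-1)^{k/2}\|Z\|_{L^2}$ for $a\ge2$ (O'Donnell, 2014, Chapter 9).

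Let $\phi(x)=\log(1+Ke^x)$ and $\psi=\log\cosh$. The loss depends only on $M=\beta UV^\top$, which satisfies $\|M\|_*\le\beta$. It equals $L(M)=L_A(M)+L_A(M^\top)$, where
$$L_A(M)=\mathbb E\,\phi(\hat\Psi-y_A^\top My_B),\qquad\hat\Psi=\log\hat{\mathbb E}\,e^{y_A^\top My^-}.$$

**Lemma A.1 (Basic estimates).**

(a) $L$ is strictly convex. It is invariant under transposition, under $M\mapsto(2\Pi-I)M$, and under conjugation by signed permutations of the features.

(b) If $\|M\|_*\le\beta+1$, then $D^2L(M)[\Delta,\Delta]\le C\|\Delta\|_*^2$.

(c) The function $\Phi(M)=L(M)-2\phi(-\beta)-2(1-s)(\beta-\operatorname{tr}\Pi M)$ is nonnegative. If $\|M\|_*\le\beta$, then $\Phi(M)\ge c\|M\|_F^2$.

(d) A selection has loss at most $2\phi(-\beta)+\beta^2/m$.

We identify $r\times r$ matrices with their zero-padded $d\times d$ versions. For a symmetric $N\in\mathbb R^{r\times r}$, take $M=\lambda N$ and define
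$$Q=\lambda\sum_{i\ne j}N_{ij}z_iz_j,\qquad\varphi(x)=\frac{\log(s+(1-s)e^x)}{1-s},\qquad J(N)=\mathbb E\,\varphi(\hat\Psi-Q).$$
If $\operatorname{tr}N=m$, then $L(\lambda N)=2\phi(-\beta)+2(1-s)J(N)$. Extend $F$ to all symmetric matrices by (2), and let
$$E(N)=\sum_j\big[((N^2)_{jj})^2-N_{jj}^2\big],\qquad H=F+\tfrac{3\kappa}2E.$$
Thus $H=F$ on projections. Let $\alpha=1+2s$ for the averaged loss and $\alpha=1+2s-(1-s)/K$ for the sampled loss. Since $(1-s)/K=1/(K+e^\beta)$, we have $\alpha-2s\in[2/3,1]$ in both cases. Norms of derivatives below are taken over symmetric directions of unit Frobenius norm.

**Lemma A.2 (Expansion).** Define $R$ by
$$J(N)=\tfrac12\alpha\lambda^2\|N\|_F^2-\omega H(N)+R(N).\tag{3}$$
Suppose $N\succeq0$, $\operatorname{tr}N=m$ and $\|N\|_F^2\le Bm$ for a constant $B$. With $\Lambda=1+\|N\|$,
$$\|D^kR(N)\|\le C_B\,\epsilon\,(s\lambda^2\Lambda+\lambda^4\Lambda^2),\qquad1\le k\le4.$$

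In particular, on the convex set $\mathcal N=\{N\succeq0:\operatorname{tr}N=m,\ \|N\|\le10\}$,
$$\|D^kR\|\le C\epsilon\omega,\qquad\|D^kH\|\le C\sqrt m\qquad(1\le k\le4),\tag{4}$$
where the second bound follows by differentiating the polynomial $H$.

### Proofs for this appendix

*Proof of Lemma A.1.* Write $a=y_A^\top My^-$, and let $\langle\cdot\rangle$ denote the average $\hat{\mathbb E}$ tilted by $e^a$.

(a) The invariances are symmetries of the data. The second derivative of $\hat\Psi$ in a direction $\Delta\ne0$ is the tilted variance of $y_A^\top\Delta y^-$, which is positive with positive probability. Also, $\phi$ is convex and strictly increasing.

(b) The square root of the left side is a seminorm in $\Delta$, so it suffices to take $\Delta=vw^\top$ with unit vectors $v,w$. As $0\le\phi',\phi''\le1$,
$$D^2L_A[\Delta,\Delta]\le\mathbb E\,(v\cdot y_A)^2\big[3\langle(w\cdot y^-)^2\rangle+2(w\cdot y_B)^2\big].$$
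For $h=(w\cdot y^-)^2/8$, Jensen's inequality gives $\langle h\rangle\le\log\langle e^h\rangle\le\log\hat{\mathbb E}e^{h+a}-\hat{\mathbb E}a$. Given $y_A$, the mean of the last expression is at most $\frac12\log\mathbb Ee^{2h}+\frac12\log\mathbb E[e^{2a}\mid y_A]\le1+|M^\top y_A|^2$. This proves (b).

(c) The tangent to $\phi$ at $-\beta$ has slope $1-s$, so
$$L_A(M)\ge\phi(-\beta)+(1-s)(\mathbb E\hat\Psi+\beta-\operatorname{tr}\Pi M).$$
Let $a_1,a_2$ be the scores of two independent negatives. By concavity of the logarithm,
$$\mathbb E\hat\Psi\ge\mathbb E\log\tfrac12(e^{a_1}+e^{a_2})=\mathbb E\,\psi\big(\tfrac12(a_1-a_2)\big)\ge0.$$
The argument of $\psi$ has degree two and variance $\|M\|_F^2/2$. By the Paley–Zygmund inequality, its absolute value is at least $\|M\|_F/2$ with probability at least $c$. Finally, $\psi(x)\ge cx^2$ on $[0,\beta]$.

(d) Jensen's inequality gives $L_A\le\phi(m\psi(\lambda)-\beta)\le\phi(-\beta)+m\lambda^2/2$. ∎

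*Proof of Lemma A.2.* Say that a random function $Z$ of $N$ has *order $k$* if, for each $a<\infty$ and all large $m$, its $j$-th derivatives in fixed unit directions have $L^a$ norm at most $C_{a,B}\,\epsilon^{k+j}$ for $0\le j\le4$. Hölder's inequality and the chain rule give two rules.

- Orders add under products.
- Suppose $Z$ has order $k$, $|f^{(j)}(x)|\le|x|^{(l-j)_+}w(x)$ for $j\le4$, and $w(Z)$ has bounded moments. Then $f(Z)$ has order $kl$.

Let $\Psi=\sum_j\psi(\lambda(Nz)_j)$ and $\Psi_2=\lambda^2|Nz|^2/2$. By hypercontractivity, $Q$ and $\lambda z^\top Nz^-$ have order 1, and $\Psi_2$ has order 2. The $j$-th derivative of $\Psi-\Psi_2$ in directions $\Delta_1,\dots,\Delta_j$ is at most $C\lambda^4|Nz|^{4-j}\prod_l|\Delta_lz|$. So $\Psi-\Psi_2$ has order 4.

Exponential weights are allowed in the second rule. Indeed, $|Q|$, $\Psi$ and $|\lambda z^\top Nz^-|$ are all at most $\beta+\lambda z^\top Nz+\lambda(z^-)^\top Nz^-$. Moreover $\lambda\|N\|=O(\epsilon)$, and Gaussian linearization gives $\mathbb Ee^{z^\top Xz}\le\det(I-2X)^{-1/2}\le e^{2\operatorname{tr}X}$ whenever $0\preceq X\preceq I/4$.

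Call a function *negligible* if its derivatives obey the bound claimed for $R$. If $Z$ has order 4, then $s\,\mathbb EZ$ is negligible, because $\epsilon^5\asymp\epsilon\lambda^2$. With $N_\circ$ the off-diagonal part of $N$,
$$\mathbb E\,Q\Psi_2=\lambda^3\operatorname{tr}(N_\circ N^2),\qquad\mathbb E\,Q^3=8\lambda^3\operatorname{tr}(N_\circ^3).$$
Their derivatives are $O(\lambda^3\Lambda\sqrt m)$, so $s\,\mathbb EQ\Psi_2$ and $s\,\mathbb EQ^3$ are negligible too.

*The averaged loss.* Here $\hat\Psi=\Psi$. Put $Y=\Psi-Q$. The first three derivatives of $\varphi$ at $0$ are $1,\ s,\ s(2s-1)$, and $|\varphi^{(4)}(x)|\le\varphi''(x)\le se^{|x|}$. Therefore
$$\varphi(Y)=Y+\tfrac s2Q^2-sQ\Psi_2-\tfrac{s(2s-1)}6Q^3+sZ$$
with $Z$ of order 4. Up to negligible terms, $J$ is thus $\mathbb E\Psi+s\lambda^2\|N_\circ\|_F^2$.

Next write $\psi(x)=x^2/2-x^4/12+\psi_6(x)$, where $|\psi_6^{(k)}(x)|\le C|x|^{6-k}$. The $k$-th derivative of $\sum_j\mathbb E\psi_6(\lambda(Nz)_j)$, for $1\le k\le4$, is at most
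$$C\lambda^6\sum_j|Ne_j|^{6-k}\prod_{l\le k}|\Delta_le_j|\le C_B\lambda^6\Lambda^2m^{3/2},$$
so this sum is negligible. The rest of $\mathbb E\Psi$ is
$$\frac{\lambda^2}2\|N\|_F^2-\frac{\lambda^4}{12}\Big(3\sum_j((N^2)_{jj})^2-2\sum_{i,j}N_{ij}^4\Big).$$
Adding $s\lambda^2\|N_\circ\|_F^2$ gives the first two terms of (3).

*The sampled loss.* Here $\hat\Psi=\Psi+\log(1+\Xi)$, where $\Xi=\frac1K\sum_k(e^{\lambda z^\top Nz_k^--\Psi}-1)$. This adds the term $(1-s)^{-1}\mathbb E\log(1+\chi\Xi)$ to $J$, where
$$\chi=(1-s)\varphi'(Y)=(1-s)(1+sY)+(\text{order }2),\qquad 0<\chi<1.$$
Given $z$, the summands of $\Xi$ are independent and centered, and so are their derivatives. By the Marcinkiewicz–Zygmund inequality, $\sqrt K\,\Xi$ has order 1.

We have $1+\chi\Xi\ge\min(1,1+\Xi)$, and the negative moments of $1+\Xi$ are bounded by Jensen's inequality. Hence $\log(1+\chi\Xi)$ differs from its cubic Taylor polynomial by $K^{-2}$ times a term of order 4. Let $\Psi^{[t]}=\sum_j\psi(t\lambda(Nz)_j)=t^2\Psi_2+(\text{order }4)$. Then $\mathbb E[\Xi\mid z]=0$, and
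$$K\,\mathbb E[\Xi^2\mid z]=e^{\Psi^{[2]}-2\Psi}-1=2\Psi_2+(\text{order }4),$$
$$K^2\,\mathbb E[\Xi^3\mid z]=e^{\Psi^{[3]}-3\Psi}-3e^{\Psi^{[2]}-2\Psi}+2=(\text{order }4).$$
Since $1/K\le Cs$, the added term equals $-\frac{1-s}K\mathbb E[\Psi_2-2sQ\Psi_2]$ up to negligible terms. Its first part is the change in $\alpha$, and its second part is negligible. ∎

## Appendix B. Reduction to a Projection

Fix a second-order point of the contrastive loss. Smooth curves of pairs $(U,V)$ with unit Frobenius norms lift to curves of weights. Along any such curve through the point, the loss therefore has zero first derivative and nonnegative second derivative.

**Lemma B.1 (Alignment).** The point is aligned. The matrix $N=mUU^\top$ has rank $m$, and $\|N\|_F^2\le Cm$.

**Lemma B.2 (Spectrum).** The nonzero eigenvalues of $N$ lie in $[1/5,5]$. If $P$ is the projection onto the range of $N$, then $\|N-P\|\le C\delta$.

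**Lemma B.3.** If $n=m$, the point is a selection.

### Proofs for this appendix

The first proof adapts standard arguments for low-rank factorizations of convex problems (Journée et al., 2010; Mei et al., 2017).

*Proof of Lemma B.1.* Let $G=\nabla L(M)$ and $\mu=-\langle G,UV^\top\rangle$. Stationarity gives
$$GV=-\mu U,\qquad G^\top U=-\mu V.\tag{5}$$
Choose unit vectors $x,y$ with $x^\top Gy=-\|G\|$, and a unit vector $a\in\mathbb R^m$ orthogonal to $U^\top x$ and $V^\top y$. Consider the curve $(U\cos t+xa^\top\sin t,\ V\cos t+ya^\top\sin t)$. At $t=0$ it has $\ddot M=2\beta(xy^\top-UV^\top)$ and $\|\dot M\|_*\le\beta(|Ua|+|Va|)$. Thus
$$2\beta(\|G\|-\mu)\le D^2L[\dot M,\dot M]\le C(|Ua|^2+|Va|^2).\tag{6}$$
The admissible $a$ span at least $m-2$ dimensions. Averaging over an orthonormal basis gives $\|G\|\le\mu+C/m$.

By convexity, $L(M')\ge L(M)-\beta(\|G\|-\mu)$ whenever $\|M'\|_*\le\beta$. Taking $M'$ to be a selection gives $\Phi(M)\le C/m$, and so $\|M\|_F^2\le C/m$. For a rank-one $\Delta$ of unit norm, Lemma A.1 gives
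$$0\le\Phi(M\pm\epsilon\Delta)\le\pm\epsilon\langle\nabla\Phi(M),\Delta\rangle+C\epsilon^2.$$
Hence $\|G+2(1-s)\Pi\|\le C\epsilon$, and $\mu\ge c$.

If $L(M')=L(M)$, convexity gives $\langle G,M-M'\rangle\ge0$. For $M'=(2\Pi-I)M$, this and (5) say that $-\mu\|(I-\Pi)U\|_F^2\ge0$. So $U=\Pi U$. For $M'=M^\top$ and $Z=U-V$, they give
$$\langle Z,GZ\rangle=\mu\|Z\|_F^2+\langle G,UV^\top-VU^\top\rangle\ge\mu\|Z\|_F^2.$$
The left side is at most $C\epsilon\|Z\|_F^2$, so $U=V$.

Finally, suppose $Ua=0$ for some unit vector $a$. Then (6) gives $\|G\|\le\mu$, so $M$ minimizes $L$ on the whole ball $\|M'\|_*\le\beta$. By Lemma A.1(a), that minimizer is unique and is a multiple of $\Pi$. This is impossible because $0<\operatorname{rank}M<r$. ∎

*Proof of Lemma B.2.* By Lemma A.2,
$$\nabla J(N)=\lambda^2(\alpha N-2s\operatorname{Diag}N+\mathcal E),\qquad\|\mathcal E\|\le C(\lambda^2\Lambda^3+\epsilon s\Lambda).$$
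Since $\Lambda\le C\sqrt m$, we also have $\|\mathcal E\|\le C\epsilon\Lambda$. Stationarity says that $\nabla J(N)$ acts as a scalar on the range of $N$. Let $\theta_1\ge1\ge\theta_m$ be the extreme nonzero eigenvalues of $N$. Testing on their eigenvectors gives $(\alpha-2s)\theta_1\le\alpha\theta_m+2\|\mathcal E\|$, so
$$\theta_1\le(1+3s)\theta_m+3\|\mathcal E\|.$$
This implies first $\theta_1\le5$ and then $\theta_m\ge1/5$. Now $\|\mathcal E\|\le C\delta$, and hence $\theta_1-\theta_m\le C\delta$. ∎

*Proof of Lemma B.3.* The matrix $N$ is supported and positive definite on an $m\times m$ block. It is therefore a critical point of the strictly convex function $L(\lambda\,\cdot)$ among symmetric trace-$m$ matrices on that block. By uniqueness it is invariant under signed permutations of the block, so it is the identity there. ∎

## Appendix C. Moving One Feature

We remain at a second-order point. Call feature $i$ *mixed* if $N_{ij}\ne0$ for some $j\ne i$. For such an $i$, write
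$$\frac{Ne_i}{\sqrt{N_{ii}}}=\sqrt\rho\,x_p,\qquad x_t=\sqrt t\,e_i+\sqrt{1-t}\,b,$$
where $b\perp e_i$ is a unit vector and $p\in(0,1)$. The number $p=N_{ii}^2/(N^2)_{ii}$ is the capacity of Scherlis et al. (2022).

The Schur complement $N_0=N-\rho x_px_p^\top$ is positive semidefinite, has rank $m-1$, and satisfies $N_0e_i=0$. So
$$N(t)=N_0+\rho x_tx_t^\top,\qquad t\in[0,1],$$
is a curve of aligned models in $\mathcal N$ with $N(p)=N$. Put
$$\zeta=b^\top N_0b,\qquad u=\sum_jb_j^4,\qquad T=\sum_{j,k}N_{jk}^2b_j^2b_k^2.$$

**Lemma C.1 (Conditions on a mixed feature).**

(a) $|\rho-1|+\zeta\le C\delta$.

(b) $2+2u\le\kappa(12p^2+4u+12T)+C\epsilon$. Consequently, $2+2u\le\kappa(12p^2+16u)+C\epsilon$.

(c) If $p\le1/2$, then $|b^\top\nabla F(N)b|\le C(p+\delta+\epsilon)$.

**Lemma C.2 (Selection).** If $\kappa\le1/6-C\epsilon$, every second-order point is a selection.

### Proofs for this appendix

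*Proof of Lemma C.1.* Let $(\theta_k,w_k)$ be the eigenpairs of $N$ with $\theta_k\neq0$. Give $\theta_k$ the probability $\theta_k(w_k)_i^2/N_{ii}$. This distribution has mean $\rho$ and variance $(N^3)_{ii}/N_{ii}-\rho^2=\rho(1-p)\zeta$. By Lemma B.2,
$$\rho\in[1/5,5],\qquad|\rho-1|\le C\delta,\qquad(1-p)\zeta\le C\delta^2.\tag{7}$$
We now differentiate the terms of (3) along $N(t)$. Primes on $R,F,E,H,J$ denote derivatives at $t=p$.

*The remainder.* Let $f(\vartheta)=R(N_0+\rho xx^\top)$ with $x=e_i\sin\vartheta+b\cos\vartheta$. By (4), $\|f'\|_{C^3}\le C\epsilon\omega$. Flipping the sign of feature $i$ preserves both $R$ and $N_0$, so $f$ is even about $0$ and about $\pi/2$. For any smooth $f$ with these symmetries, $f'$ vanishes at the zeros of $\sin2\vartheta$. Hence $f'/\sin2\vartheta$ is smooth, has the same symmetries, and has $C^k$ norm at most $C\|f'\|_{C^{k+1}}$. This operation is differentiation in $t=\sin^2\vartheta$. Applying it twice gives $|R'|,|R''|\le C\epsilon\omega$, uniformly in $p$.

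*The Frobenius norm.* The function $\|N(t)\|_F^2$ is affine, with slope $-2\rho\zeta$.

*The term $F$.* For $j,k\ne i$,
$$N(t)_{ii}=\rho t,\qquad N(t)_{ij}^2=\rho^2t(1-t)b_j^2,\qquad N(t)_{jk}=(N_0)_{jk}+\rho(1-t)b_jb_k.$$
The gradient $\nabla F(N)=2\operatorname{Diag}N-4\kappa N^{\circ3}$ has bounded absolute row sums. We obtain
$$F'=-\rho\,b^\top\nabla F(N)b+O(p)=O(1),$$
$$F''/\rho^2=2+2u-\kappa\big[12\rho^2p^2+\rho^2(4-24p(1-p))u+12T\big].$$

*The term $E$.* The diagonals of $N(t)$ and $N(t)^2$ are affine in $t$, with slopes $\rho(e_i-b^{\circ2})$ and $\rho^2(e_i-b^{\circ2})-2\rho\,b\circ N_0b$. These slopes are bounded in $\ell_1$. Since $|N_0b|^2\le5\zeta$, they differ by $O(\delta+\sqrt\zeta)$ in $\ell_1$. At $t=p$ the two diagonals differ by $O(\delta)$ in $\ell_\infty$. Hence $|E'|,|E''|\le C(\delta+\sqrt\zeta)\le C$.

The condition $J'=0$ now reads
$$\alpha\rho\zeta/\delta=-H'+O(\epsilon).\tag{8}$$
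Since $H'=O(1)$, this proves (a). Then $\kappa|E'|,\kappa|E''|\le C\kappa\sqrt\delta\le C\lambda$, so we may replace $H$ by $F$.

The condition $J''\ge0$ gives $F''\le C\epsilon$. Since $\kappa\delta=\lambda^2/6$, we have $\kappa\rho^2=\kappa+O(\lambda^2)$ and $\kappa\|N\|^2=\kappa+O(\lambda^2)$. Also $T\le\sum_jb_j^4(N^2)_{jj}\le\|N\|^2u$. This proves (b). Part (c) follows from (8) and the last bound in (7). ∎

*Proof of Lemma C.2.* Suppose some feature is mixed, and choose a mixed $i$ with the smallest $N_{ii}$. We claim that
$$4u\le12(1-p^2)+C\sqrt\delta.\tag{9}$$
For $p\le1/2$ this holds because $u\le1$. Suppose $p>1/2$. The Gram matrix of $[N_0^{1/2},\sqrt\rho\,b]$ has an off-diagonal block of norm $\sqrt{\rho\zeta}$, so
$$\|N(0)\|\le\max(\|N_0\|,\rho)+\sqrt{\rho\zeta}\le1+C\sqrt\delta.$$
If $b_j\ne0$, then $j$ is mixed, and thus $N_{jj}\ge N_{ii}=\rho p$. It follows that
$$\rho p(1+b_j^2)\le N_{jj}+\rho pb_j^2=N(0)_{jj}\le1+C\sqrt\delta.$$
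Hence $u\le\max_jb_j^2\le2(1-p)+C\sqrt\delta$, which proves (9).

Lemma C.1(b) and (9) give $2(1+u)\le12\kappa(1+u)+C\epsilon$. This contradicts the hypothesis if its constant is large enough. So $N$ is diagonal of rank $m$, and Lemma B.3 applies. ∎

## Appendix D. Second-Order Points with Many Negatives

By Lemma C.2 it remains to treat $\kappa\ge1/8$, which we assume here. Then $\delta\le C\lambda^2$. At a second-order point, put
$$p_i=P_{ii},\qquad D=\operatorname{Diag}P,\qquad q_i=\sum_{j\ne i}P_{ij}^4,\qquad q=\sum_iq_i,\qquad\Gamma=\nabla F(P)=2D-4\kappa P^{\circ3}.$$
Since $N=PNP$, Lemma B.2 gives
$$\|N-P\|_F\le C\lambda^2\sqrt m,\qquad Ne_i=Pe_i+O(\lambda^2\sqrt{p_i}),\qquad N_{ii}=p_i(1+O(\lambda^2)).\tag{10}$$
Thus $n=\#\{i:p_i>0\}$ and $n_{\rm eff}=(1+O(\lambda^2))\,m^2/\sum_ip_i^2$. Every $i$ with $0<p_i<1$ is mixed, and its capacity is $p=p_i(1+O(\lambda^2))$.

**Lemma D.1 (Faint features).** There is $c_0>0$ such that, if $0<p_i\le c_0$, the unit vector $\hat e_i=Pe_i/\sqrt{p_i}$ satisfies
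$$\hat e_i^\top D\hat e_i\ge2/5,\qquad|\hat e_i^\top\Gamma\hat e_i|\le C(\sqrt{p_i}+\epsilon).$$

**Lemma D.2 (Rotations).** For $x\in\operatorname{range}P$ and $y\in\ker P$,
$$|x|^2\,y^\top\Gamma y-|y|^2\,x^\top\Gamma x\le16\sum_{j,k}P_{jk}^2x_j^2y_k^2+C\epsilon|x|^2|y|^2.\tag{11}$$
Moreover, $q\le C\sqrt m$.

**Lemma D.3 (Counting).** We have
$$n_{\rm eff}\le(1+o(1))\,m\max(1,\sqrt{6\kappa}),\qquad n\ge\min\{r,\ (1-o(1))\,m\sqrt{2\kappa}\}.$$

### Proofs for this appendix

*Proof of Lemma D.1.* By (10), $|b-\hat e_i|\le C(\sqrt{p_i}+\lambda^2)$ and $\|\nabla F(N)-\Gamma\|\le C\epsilon$. So the second claim follows from Lemma C.1(c).

For the first claim, let $\pi=\sum_jN_{jj}b_j^2$. Then $T\le\pi^2$, because $N_{jk}^2\le N_{jj}N_{kk}$. Using $\kappa\le2/3$ and $u\le1$ in Lemma C.1(b) gives $\pi^2\ge1/6-p^2-C\epsilon$. Since $\hat e_i^\top D\hat e_i=\pi+O(\sqrt{p_i}+\lambda^2)$ and $1/\sqrt6>2/5$, a small $c_0$ suffices. ∎

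*Proof of Lemma D.2.* Take $x,y$ to be unit vectors, and conjugate $N$ by $e^{t\Omega}$ with $\Omega=yx^\top-xy^\top$. The Frobenius norm stays constant. By (4) and (10), the first two derivatives of $-J/\omega$ along this curve agree up to $O(\epsilon)$ with those of $F(e^{t\Omega}Pe^{-t\Omega})$. Here $\dot P=xy^\top+yx^\top$ and $\ddot P=2(yy^\top-xx^\top)$.

The first-order condition gives $\|(I-P)\Gamma P\|\le C\epsilon$. The second-order condition gives
$$2(y^\top\Gamma y-x^\top\Gamma x)+2\sum_j\dot P_{jj}^2-12\kappa\sum_{j,k}P_{jk}^2\dot P_{jk}^2\le C\epsilon.$$
Now (11) follows from $\dot P_{jk}^2\le2x_j^2y_k^2+2x_k^2y_j^2$, $\kappa\le2/3$ and homogeneity.

Sum (11) over all $x=\sqrt{1-p_i}\,Pe_i$ and all $y=\sqrt{p_l}\,(I-P)e_l$. The matrices
$$X=\sum xx^\top=P(I-D)P,\qquad Y=\sum yy^\top=(I-P)D(I-P)$$
are both at most $I$, and both have trace $v=\sum_ip_i(1-p_i)\le m$. Thus
$$v\langle\Gamma,Y-X\rangle\le16m+C\epsilon v^2.$$
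We have $Y-X=D-P-(I-P)DP-PD(I-P)$ and $\langle\Gamma,D-P\rangle=4\kappa q$. The other two terms have nuclear norm at most $m$, so they contribute $O(\epsilon m)$ by the first-order condition. If $v\ge\sqrt m$, we obtain $q\le C\sqrt m$. Otherwise $q\le v<\sqrt m$. ∎

*Proof of Lemma D.3. Lower bound.* Suppose $n<r$, and choose $i$ with $p_i=0$. Apply (11) with $y=e_i$, and sum over $x$ in an orthonormal basis of the range of $P$. This gives $\langle\Gamma,P\rangle\ge-C\sqrt m$, and hence
$$2\kappa\sum_jp_j^4\le\sum_jp_j^2+C\sqrt m.$$
Let $a=\sum_jp_j^2/m$. Jensen's inequality with weights $p_j/m$ gives $2\kappa a^3\le a+C\epsilon$. So $a\le(2\kappa)^{-1/2}+o(1)$, while $n\ge m/a$.

*Upper bound.* Put $p_0=\min\{1,(6\kappa)^{-1/2}\}\ge1/2$ and $h=m^{-1/8}$. Let $\mathcal T=\{i:0<p_i<h\}$ and $\nu=\sum_{i\in\mathcal T}p_i$.

By Lemma D.2, only $O(m^{7/8})$ features have $q_i>h^3$. If $q_i\le h^3$ and $h\le p_i\le1-h$, then (10) gives $u=q_i/(p_i(1-p_i))^2+o(1)=o(1)$. For these features, Lemma C.1(b) gives $p_i\ge p_0-o(1)$. Therefore
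$$\sum_jp_j(p_0-p_j)_+\le p_0\nu+o(m).\tag{12}$$

Next let $W=\sum_{i\in\mathcal T}p_i\hat e_i\hat e_i^\top$, so that $0\preceq W\preceq P$. Lemma D.1 gives $\langle D,W\rangle\ge2\nu/5$ and $\langle\Gamma,W\rangle=o(m)$. The off-diagonal entries contribute at most $4\kappa\sqrt{qm}=o(m)$ to $\langle\Gamma,W\rangle$. Hence $\sum_jW_{jj}\,g'(p_j)=o(m)$, and
$$\frac{2\nu}5\le\sum_jW_{jj}\Big(p_j-\frac34g'(p_j)\Big)+o(m)=\frac12\sum_jW_{jj}\,p_j(6\kappa p_j^2-1)+o(m).$$
Since $6\kappa\le p_0^{-2}$, only indices with $p_j>p_0$ contribute positively. For these, $W_{jj}\le\sum_{i\ne j}P_{ij}^2\le1/4$ and $p_j+p_0\le3p_0$. Thus
$$\frac{2\nu}5\le\frac3{8p_0}\sum_jp_j(p_j-p_0)_++o(m).$$
As $3/8<2/5$, this and (12) give $\sum_jp_j(p_j-p_0)\ge-o(m)$. In other words, $\sum_jp_j^2\ge(p_0-o(1))m$. ∎

## Appendix E. Global Minimizers

Global minimizers exist by compactness. In the three lemmas below, $P$ comes from a global minimizer and $\kappa\ge1/8$. Recall that $p_*=\min\{1,(3\kappa)^{-1/2}\}\ge1/\sqrt2$, and put $\bar p=\max(p_*,m/r)$. By (1), $m/\bar p=n^*+O(1)$.

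**Lemma E.1 (Comparison).** Every rank-$m$ projection $P'$ on $\mathbb R^r$ satisfies
$$F(P')-F(P)\le C\epsilon(1+\|P'-P\|_F).$$

**Lemma E.2 (Equal shares).** $\sum_ip_i(p_i-\bar p)^2+q\le C$.

**Lemma E.3 (Exact erasure).** There is $c_1>0$ such that, if $\bar p=p_*$, every $p_i$ is either zero or at least $c_1$.

### Proofs for this appendix

*Proof of Lemma E.1.* We have $J(N)\le J(P')$ and $\|N\|_F^2\ge m=\|P'\|_F^2$. By (3) and (4), $F(P')-H(N)\le C\epsilon\|P'-N\|_F$. By (4) and (10), $H(N)=F(P)+O(1/m)$. ∎

*Proof of Lemma E.2.* If $\bar p=p_*$, then for $p\in[0,1]$,
$$p\,\frac{g(\bar p)}{\bar p}-g(p)=p\big[(\bar p-p)(1-3\kappa\bar p^2)+\kappa(p-\bar p)^2(p+2\bar p)\big]\ge\kappa p(p-\bar p)^2.$$
If $\bar p=m/r>p_*$, then $3\kappa\bar p^2>1$ and
$$g(\bar p)+g'(\bar p)(p-\bar p)-g(p)=(p-\bar p)^2\big[\kappa(p^2+2p\bar p+3\bar p^2)-1\big]\ge\kappa p(p-\bar p)^2.$$
In either case, summing over the $r$ features gives
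$$F(P)\le m\,\frac{g(\bar p)}{\bar p}-\kappa\sum_ip_i(p_i-\bar p)^2-\kappa q.\tag{13}$$

Let $l=\lfloor m/\bar p\rfloor$, so that $m\le l\le\min(r,\sqrt2\,m)$. Let $P'$ be a uniformly random rank-$m$ projection on $l$ of the coordinates. Each diagonal entry has mean $m/l$ and variance at most $1/(2l)$. Given that entry, the rest of its row is uniform on a sphere of radius at most $1/2$ in $\mathbb R^{l-1}$. So $\mathbb E(P'_{ij})^4\le C/l^2$ for $i\ne j$, and
$$\mathbb EF(P')\ge l\,g(m/l)-C\ge m\,g(\bar p)/\bar p-C.$$
Since $\|P'-P\|_F\le\sqrt{2m}$, Lemma E.1 and (13) finish the proof. ∎

*Proof of Lemma E.3.* Let $p_j=\max_ip_i$. We first show that $2\kappa p_j\le0.95$. This is clear if $\kappa\le1/3$, so suppose $\kappa>1/3$.

Averaging Lemma E.2 with weights $p_i/m$ gives an index $k$ with $p_k=p_*+o(1)$ and $\max_{l\ne k}|P_{kl}|=o(1)$. If $j\ne k$, write $p_j=a+h$ and $p_k=a-h$. Let $P'$ be the conjugate of $P$ by a $45^\circ$ rotation of coordinates $j,k$. Then $\|P'-P\|_F\le C$.

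Up to $o(1)$, the new $2\times2$ block has diagonal entries $a$ and off-diagonal entries $\pm h$. Its contribution to $F$ grows by $(12\kappa a^2-2)h^2+o(1)$. For $l\notin\{j,k\}$, the sum $P_{jl}^4+P_{kl}^4$ grows by at most $3P_{jl}^2P_{kl}^2$, and these bounds add up to $o(1)$. Since $12\kappa a^2\ge4-o(1)$, Lemma E.1 forces $h=o(1)$. Thus $p_j=p_*+o(1)$, and
$$2\kappa p_j=2\sqrt{\kappa/3}+o(1)\le\tfrac{2\sqrt2}3+o(1)\le0.95.$$

All entries of $P$ are at most $p_j$ in absolute value. So, for every vector $x$,
$$x^\top P^{\circ3}x\le p_j\sum_{i,l}P_{il}^2|x_i||x_l|\le p_j\,x^\top Dx.$$
Hence $\Gamma\succeq2(1-2\kappa p_j)D\succeq D/10$. If $0<p_i\le c_0$, Lemma D.1 now gives $1/25\le C(\sqrt{p_i}+\epsilon)$. This bounds $p_i$ from below. ∎

*Proof of Theorem 4.3.* Alignment is Lemma B.1. If $\kappa<1/8$, then $n^*=m$ and every minimizer is a selection by Lemma C.2. All selections have the same loss, so the theorem holds in this case. Assume now that $\kappa\ge1/8$.

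(b) Lemma E.2 and the Cauchy–Schwarz inequality give $\sum_ip_i^2=m\bar p+O(\sqrt m)$. Hence $n_{\rm eff}=n^*+O(\sqrt m)$. If $\bar p=m/r$, the upper bound on $n$ follows from $n\le r$. Otherwise, Lemmas E.2 and E.3 give $n\le m/c_1$ and $\sum_{i:p_i>0}(p_i-\bar p)^2\le C$. Then $|m-n\bar p|\le\sqrt{Cn}=O(\sqrt m)$.

(a) Suppose $K\le(1-\eta)K_c$. By (1), $1-3\kappa$ is at least a positive constant depending on $\eta$, and $\bar p=p_*=1$. Let $S$ index the $m$ largest $p_i$, let $P_S$ be the corresponding coordinate projection, and put
$$w=\sum_{i\notin S}p_i=\sum_{i\in S}(1-p_i)=\tfrac12\|P-P_S\|_F^2.$$
With $t=\min_{i\in S}p_i$, we have $\sum_ip_i(1-p_i)\ge tw+(1-t)w=w$. Also,
$$p\,g(1)-g(p)=p(1-p)\big[1-\kappa(1+p+p^2)\big]\ge(1-3\kappa)\,p(1-p).$$
By Lemma E.1,
$$(1-3\kappa)w\le F(P_S)-F(P)\le C\epsilon(1+\sqrt{2w}).$$
So $w<c_1$ for large $m$. Lemma E.3 then gives $w=0$, and Lemma B.3 shows that the minimizer is a selection. Again, all selections have the same loss.

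Suppose instead that $K\ge(1+\eta)K_c$, so that $3\kappa-1$ is bounded away from zero. Given $S$, add one more feature and let $P'=I-\mathbf 1\mathbf 1^\top/(m+1)$ on these $m+1$ coordinates. Then $\|P'-P_S\|_F\le2$ and
$$F(P')-F(P_S)=g(1)-g'(1)+O(1/m)=3\kappa-1+O(1/m).$$
By (3) and (4), $J(P')<J(P_S)$ for large $m$. ∎

## Appendix F. From Second-Order Points to Gradient Flow

We use two published results.

- A trajectory of a real analytic gradient flow that stays in a compact subset of its domain converges to a critical point (Łojasiewicz's theorem; see Absil et al., 2005).
- For a $C^1$ self-map of a manifold with everywhere invertible derivative, the initial points that converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set (Lee et al., 2019, Theorem 2). The fixed points need not be isolated.

*Proof of Theorem 4.4.* Each loss is analytic on $\{W_A\ne0,\ W_B\ne0\}$ and is invariant under positive rescaling of either matrix. So the flow conserves $\|W_A\|_F$ and $\|W_B\|_F$, and it converges. Its time-one map is a diffeomorphism whose derivative at a critical point is the exponential of minus the Hessian. Hence the limit is almost surely a second-order point. A first stage at another temperature is also a diffeomorphism, so it preserves null sets and does not affect this conclusion.

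For the contrastive loss, alignment follows from Lemma B.1, and (b) follows from (1) and Lemma C.2. Part (c) follows from Lemma C.2 if $\kappa<1/8$, and from (1) and Lemma D.3 otherwise.

The non-contrastive loss is the linear function $-\operatorname{tr}(\Pi M)/\beta$. The first inequality in (6) holds for any smooth function of $M$, and here it gives $\langle\Pi U,V\rangle\ge1$. So the limit is aligned.

Under the assumption of (a), write $\bar A=O_A\Sigma$ and $\bar B=O_B\Sigma$, with $O_A,O_B$ orthogonal and $\Sigma=\operatorname{diag}(\sigma I_r,\sigma_\xi I_{d-r})$. Apply a common orthogonal transformation of $\mathbb R^{r\times m}\cong\mathbb R^{rm}$ to the first $r$ rows of $O_A^\top W_A$ and of $O_B^\top W_B$. This is an isometry that preserves the loss and the law of the initialization. The limit $(u_1,\dots,u_r)$ is therefore uniform on the unit sphere of $\mathbb R^{rm}$.

Almost surely, no nontrivial combination of the $u_i$ with coefficients in $\{-1,0,1\}$ vanishes. Thus $n=r$ and $f_A$ determines $z$. Finally,
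$$\mathbb E\,\frac r{n_{\rm eff}}=r^2\,\mathbb E|u_1|^4=\frac{r(m+2)}{rm+2}\le1+\frac2m.\qquad∎$$
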